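# Efficient Online Learning from Forbidden Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification of $n$ known points when the admissible labelings are described by forbidden patterns on at most $k$ points. If the class has VC dimension $d$, Halving makes $O(d\log n)$ mistakes, but its direct implementation takes time $n^{O(d)}$. We show that, for every fixed $k$, polynomial time suffices for a mistake bound polynomial in $d$ and $\log n$. Our algorithm is deterministic and makes $O(d^{k-1}\log(nK))$ mistakes with $K$ labels, where $d$ is the Natarajan dimension of the partial labelings avoiding the patterns. More generally, in time $(nK)^{O(\ell)}$ it makes $O((d/\ell)^{k-2}\,d\log(nK))$ mistakes for $k-1\le \ell\le d$. As an application, we learn $K$ convex clusters of a weighted graph with Hadwiger number $h$ in polynomial time with $O(Kh^2\sqrt{\log h}\,\log n)$ mistakes. This is optimal up to the factor $\log n$ when $K\ge h\sqrt{\log h}$. For two clusters we obtain $O(h\log n)$, matching the bound known for Halving.

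## 1 Introduction

We consider the problem of predicting the labels of a known set $X$ of $n$ points, which an adversary presents one at a time (Littlestone, 1988; Ben-David et al., 1997). Without computational constraints, this is almost as easy as learning from random examples: a binary class of VC dimension $d$ can be learned with $O(d\log n)$ mistakes. The Halving algorithm, which achieves this, votes over up to $n^{O(d)}$ hypotheses. We ask when a bound polynomial in $d$ and $\log n$ is achievable in polynomial time, with an exponent that does not depend on $d$.

The answer depends on how the class is given. We assume that it is given by *local constraints*, that is, by a list of labelings of at most $k$ points that cannot occur. Many inductive biases have this form. Monotonicity is a constraint on two points, and convexity of a set of nodes in a graph is a constraint on three. The solutions of any $k$-CNF formula form such a class. Counting its hypotheses is #P-hard already for $k=2$ (Valiant, 1979), and finding one is NP-hard for $k=3$.

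A concrete instance of the question arises in node classification. For two geodesically convex clusters, Halving makes $O(h\log n)$ mistakes, where $h$ is the Hadwiger number of the graph. The efficient algorithm of Thiessen and Gärtner (2022) instead depends on the largest $K_{2,r}$ minor, which can be linear in $n$ even for planar graphs. In Section 4 we close this gap for arbitrary edge weights, and we also treat any number of clusters.

**Main contributions.**

1. For every fixed arity $k$, we give a polynomial-time learner, called Survive, that makes $O(d^{k-1}\log(nK))$ mistakes. More time can be traded for fewer mistakes, down to $O(d\log(nK))$ (Theorem 3).
2. We show that the bound is tight for binary labels and $k=2$. For $k\ge3$, we show that $d$ must be measured on partial rather than total labelings, under a standard complexity assumption (Section 3.1).
3. We deduce that every binary class of bounded dual Helly number can be learned efficiently from a yes/no consistency oracle, with mistakes polynomial in its VC dimension and $\log n$ (Corollary 6).
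4. We learn $K$ convex clusters in weighted graphs in polynomial time, with nearly matching lower bounds (Theorem 7 and Proposition 9). On planar graphs the bound is $O(K\log n)$.

**Related work.** Blum (1994) showed that efficient PAC learning does not imply efficient online learning, assuming one-way functions. On a known finite domain, Attias et al. (2025) recover optimal mistake bounds with $O(n^{d+1})$ calls to a consistency oracle, and they ask what can be done with polynomially many calls. Wu (2026) showed that, for general classes, polynomially many weighted ERM calls do not recover the bound of Halving. For partial concept classes, the counting argument of Alon et al. (2021) gives $O(d\log n)$ mistakes in time $n^{O(d)}$. Daskalakis and Golowich (2024) PAC learn such classes efficiently from a consistency oracle.

Our update rule is related to Winnow (Littlestone, 1988) and to prediction with specialists (Freund et al., 1997). Bressan et al. (2025) apply Winnow to monophonic halfspaces, using a decomposition based on 2-SAT. We do not assume any such representation of the target.

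The link between intersecting convex sets and clique minors goes back to Duchet and Meyniel (1983). Sokolov et al. (2025) use intersecting shortest paths as constraints on four nodes, and Section 4 uses the same constraints. Their learner chooses the order of the nodes. It makes $O(h^4\log n)$ mistakes for two clusters, and a number exponential in $K$ for $K$ clusters.

## 2 Preliminaries

Let $|X|=n$ and let $[K]$, with $K\ge2$, be the set of labels. Logarithms are in base 2. A *pattern* is a partial map $R:X\to[K]$, viewed as a set of pairs $(x,i)$. For patterns $S$ and $R$, let $S\oplus R$ be the pattern that agrees with $S$ on $\operatorname{dom}S$ and with $R$ on $\operatorname{dom}R\setminus\operatorname{dom}S$.

The learner is given a family $\mathcal F$ of nonempty *forbidden* patterns, each of size at most $k$, where $k\ge2$. A pattern is *admissible* if it contains no member of $\mathcal F$. In each round:

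1. The adversary presents a point $x\in X$.
2. The learner predicts a label $\hat y$.
3. The adversary reveals the label $y$, and a mistake occurs if $\hat y\ne y$.

We only require that the revealed pairs $(x,y)$ form an admissible pattern. In particular, this holds when they come from a hypothesis in $\mathcal H(\mathcal F)$, the set of admissible labelings of all of $X$.

**Definition 1 (Local dimension).** A set $A\subseteq X$ is *shattered* if there are two-element sets $Y_x\subseteq[K]$, for $x\in A$, such that every pattern giving each $x\in A$ a label from $Y_x$ is admissible. The *local dimension* $d$ of $\mathcal F$ is the largest size of a shattered set.

This is the Natarajan dimension of the admissible patterns. For $K=2$ it is their VC dimension, and it equals the largest size of a set containing the domain of no forbidden pattern.

**Minors.** A *minor* of a graph $G$ is a graph obtained from a subgraph of $G$ by contracting edges. The *Hadwiger number* $h(G)$ is the order of the largest complete minor. Let $\mu(G)$ be the least $\mu\ge1$ such that every simple minor of $G$ with $m$ nodes has at most $\mu m$ edges. Then $\mu(G)=O(h\sqrt{\log h})$ for $h=h(G)\ge2$ (Kostochka, 1984; Thomason, 1984). Planar graphs have $h\le4$ and $\mu\le3$. The *2-core* of a graph is what remains after repeatedly deleting nodes of degree at most one.

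## 3 Online learning from forbidden patterns

In this section we present our algorithm and its mistake bound. Complete proofs are in the appendix.

Let us first see why propagating the constraints is not enough. On a chain with monotone labels, a learner that breaks ties badly can make $n$ mistakes, although $d=1$. It should instead predict so that a mistake rules out many possibilities. Halving counts these possibilities as whole hypotheses. We count only small patterns, and we give more weight to those that were repeatedly almost ruled out.

The algorithm keeps the pattern $S$ of correctly labeled points on which it has erred. It predicts from a set $J$ of candidate labels. In this section $J=[K]$. In Section 4, $J$ is the set of labels occurring in $S$.

---

**Algorithm 1: Survive$(\ell)$**

Set $S\leftarrow\emptyset$. Set $w(R)\leftarrow1$ for every pattern $R$ of size at most $\ell$, including the empty one. On receiving a point $x$:

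1. If $x\in\operatorname{dom}S$, **predict** $S(x)$ and end the round.
2. For each label $i$, let $D_i$ be the set of patterns $R$ of size at most $\ell$ for which $(S\cup\{(x,i)\})\oplus R$ is not admissible.
3. **Predict** a label $\hat y\in J$ minimizing $w(D_{\hat y})=\sum_{R\in D_{\hat y}}w(R)$, or any label if $J=\emptyset$. **Observe** $y$.
4. If $\hat y\ne y$:
   - if $y\in J$, double the weights in $D_{\hat y}$;
   - set the weights in $D_y$ to zero, and add $(x,y)$ to $S$.

---

Number the mistakes $1,\dots,M$. Mistake $t$ occurs at the point $x_t$, with prediction $\hat y_t$ and true label $y_t$. The points $x_t$ are distinct. Define

$$
S_t=\{(x_s,y_s):s\le t\},\qquad \hat S_t=S_{t-1}\cup\{(x_t,\hat y_t)\},\qquad Y_t=\{y_t,\hat y_t\}.
$$

A mistake is *regular* if its true label belonged to $J$ in that round. Mistake $t$ *threatens* $R$ if $\hat S_t\oplus R$ is not admissible. A pattern $R$ *survives until* $\tau$ if $S_t\oplus R$ is admissible for every $t\le\tau$. Throughout, we write

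$$B=\lfloor\ell\log(nK+1)\rfloor .$$

**Observation 2.**

(a) If $t$ is regular, then $\hat S_t$ is admissible.

(b) If $|R|\le\ell$ and $R$ survives until $\tau$, then at most $B$ regular mistakes $t\le\tau$ threaten $R$.

This is all we need to know about the weights, and it leads to our main result.

**Theorem 3 (Mistake upper bound).** *Let $\mathcal F$ have arity at most $k$ and local dimension $d$, and let $\ell\ge k-1$. Then Survive$(\ell)$ takes time $(nK)^{O(\ell)}$ per round and makes at most*

$$
d+2^{k-1}\max\left\{1,\ \frac{\binom{d}{k-1}}{\binom{\ell}{k-1}}\right\}\ell\log(nK+1)
$$

*mistakes.*

For fixed $k$, the choice $\ell=k-1$ gives polynomial time and $O(d^{k-1}\log(nK))$ mistakes. For $k=2$ and $d\ge1$, the bound is $d+2d\log(nK+1)$. The algorithm does not need to know $d$.

**Correctness.** We scan the mistakes backwards and greedily collect a set $A$ that is shattered with the label pairs $Y_t$. At most $d$ mistakes are collected. If mistake $t$ is skipped, some forbidden pattern involves $(x_t,\hat y_t)$ and at most $k-1$ collected later points. Thus $t$ threatens a fixed fraction of the small patterns on $A$. All of these patterns survive to the end, so each is threatened at most $B$ times. Double counting bounds the number of skipped mistakes.

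### 3.1 Lower bounds

The dependence on $d\log n$ cannot be avoided, even with unlimited time.

**Proposition 4.** *For all $1\le d\le n$ there is a family with $k=K=2$ and local dimension $d$ on which every deterministic learner can be forced to make $d\lfloor\log(\lfloor n/d\rfloor+1)\rfloor$ mistakes.*

The local dimension can exceed the VC dimension of $\mathcal H(\mathcal F)$, because an admissible pattern need not extend to all of $X$. A standard enumeration argument shows that the smaller parameter cannot be used in Theorem 3.

**Proposition 5.** *Suppose that a deterministic polynomial-time learner, given any $\mathcal F$ with $k=3$ and $K=2$, makes $(\operatorname{vc}(\mathcal H(\mathcal F))+\log n)^{O(1)}$ mistakes on every target in $\mathcal H(\mathcal F)$. Then NP has randomized quasi-polynomial-time algorithms.*

### 3.2 Bounds for specific hypothesis spaces

*Bounded dual Helly number.* A binary class has dual Helly number at most $k$ if every unrealizable sample contains an unrealizable subsample of size at most $k$ (Bousquet et al., 2020). Let $\mathcal F$ consist of the unrealizable patterns of size at most $k$. Then a pattern is admissible exactly when it is realizable, so the local dimension equals the VC dimension.

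**Corollary 6.** *Fix $k\ge2$. Let $\mathcal H$ be a binary class on $n$ points with dual Helly number at most $k$ and VC dimension $d\ge1$, given by a yes/no consistency oracle. Then $\mathcal H$ can be learned in polynomial time with $O(n^k)$ oracle calls and $O(d^{k-1}\log n)$ mistakes.*

*A single convex set.* To learn one convex set of nodes in a graph, forbid a negative node on a shortest path between two positive nodes. The local dimension is then the general position number $\operatorname{gp}(G)$, the largest number of nodes with no three on a common shortest path. We obtain $O(\operatorname{gp}(G)^2\log n)$ mistakes in polynomial time.

*Halfspaces of convexity spaces.* Suppose that the Carathéodory number is at most $c$, and that any $r+1$ points can be split into two parts with intersecting hulls. Forbid opposite labels on any two disjoint sets of size at most $c$ whose hulls intersect. Then $k\le2c$ and $d\le r$. For fixed $c$, a hull oracle thus yields a polynomial-time learner with $O(r^{2c-1}\log n)$ mistakes.

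## 4 Learning convex clusters

Let $G=(V,E)$ be a connected graph with positive edge weights. Let $X\subseteq V$ be the set of nodes that may be presented, typically $X=V$, and let $K\le n=|X|$. A labeling of $V$ is *convex* if every shortest path between two nodes with the same label has that label throughout.

Number the edges $e_1,e_2,\dots$. Among the shortest paths between $u$ and $v$, let $P(u,v)$ be the one minimizing $\sum_{e_i\in P}2^i$. This path is unique and can be computed in polynomial time. Every subpath of a chosen path is again a chosen path.

We forbid the patterns

$$
\{(a,i),(b,i),(u,j),(v,j)\}\quad\text{with } i\ne j\text{ and }P(a,b)\cap P(u,v)\ne\emptyset, \tag{1}
$$

where $a,b,u,v\in X$ are distinct. Every restriction of a convex labeling is admissible. Although these patterns have four points, weights on pairs suffice.

**Theorem 7.** *Let $h=h(G)$ and $\mu=\mu(G)$. Run Survive$(2)$ on the patterns (1), with $J$ the set of labels occurring in $S$. It takes time polynomial in the size of the input and makes at most*

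$$K+(10h+22)\,\mu KB=O\big(Kh^2\sqrt{\log h}\,\log n\big)$$

*mistakes on any admissible sequence. For $K=2$, it makes at most $2+10(h+2)B=O(h\log n)$ mistakes.*

The proof turns a long sequence of mistakes into a large minor, using the following lemma. A version of it appears in Biswal et al. (2010), and we prove the form that we need.

**Lemma 8.** *Let $\Gamma$ be a bipartite graph whose nodes belong to $V$. Suppose that $P(a,b)\cap P(u,v)=\emptyset$ whenever $ab$ and $uv$ are edges of $\Gamma$ without a common endpoint. Then the 2-core of $\Gamma$ is a minor of $G$.*

We apply the lemma twice. Many mistakes with the same label pair $Y_t$ give a clique minor. Many mistakes with different label pairs give a dense minor on $K$ nodes. The next proposition shows that the product of these two effects can really occur.

**Proposition 9.** *For deterministic learners of convex labelings with $K$ labels:*

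(a) *On a path with $n\ge K$ nodes, the adversary can force $(K-1)\left\lfloor\log\left\lfloor\frac{n-1}{K-1}\right\rfloor\right\rfloor$ mistakes.*

(b) *Let $\Lambda$ be a connected graph on $K$ nodes, and let $h\ge\max\{3,h(\Lambda)\}$. There is a graph $G$ with $h(G)\le h$ on which the adversary can force $(h-2)|E(\Lambda)|$ mistakes.*

A random graph on $m$ nodes typically has $\Omega(m^2)$ edges and Hadwiger number $O(m/\sqrt{\log m})$ (Bollobás et al., 1980). Joining copies of it by bridges gives a graph $\Lambda$ with $h(\Lambda)\le h$ and $\Omega(Kh\sqrt{\log h})$ edges whenever $K\ge h\sqrt{\log h}$. In this range, part (b) matches Theorem 7 up to the factor $\log n$. For bounded $h$ and $K\le n^{1-\Omega(1)}$, part (a) matches it up to a constant.

Theorem 7 also has a geometric consequence.

**Corollary 10.** *Let $n$ points in the plane be split into $K$ classes with pairwise disjoint convex hulls. The labels can be learned online in polynomial time with $O(K\log n)$ mistakes.*

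## 5 Discussion

**Comparison with other learning models.** Our bounds hold for every order of the points, so they also apply to transductive and self-directed learning. For self-directed learning of convex clusters, Theorem 7 gives a linear dependence on $K$, compared with the exponential one in Sokolov et al. (2025).

**Learning without a consistent hypothesis.** Survive never extends its observations to an admissible labeling of the whole domain. This matters because finding such an extension is NP-hard even for two convex clusters (Seiffarth et al., 2023).

**Open problems.** For $k\ge3$, we do not know whether the exponent $k-1$ in Theorem 3 is necessary in polynomial time. In particular, we have not ruled out an efficient learner with $O(d\log n)$ mistakes for every fixed $k$. It is also open whether the factors $h^2\sqrt{\log h}$ and $\log n$ in Theorem 7 must multiply.

## Appendix A. Analysis of the algorithm

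**Proof of Observation 2.** (a) Every $S_t$ is admissible, so the empty pattern never belongs to $D_{y_t}$ and always has positive weight. At a regular mistake, therefore,

$$w(D_{\hat y_t})\le w(D_{y_t})<\sum_Rw(R).$$

If $\hat S_t$ were not admissible, $D_{\hat y_t}$ would contain every pattern of size at most $\ell$. This contradicts the inequality.

(b) The initial total weight is at most $(nK+1)^\ell$. A regular mistake changes it by $w(D_{\hat y_t}\setminus D_{y_t})-w(D_{y_t})\le0$, and no other round increases any weight.

If $R$ survives until $\tau$, its weight is not set to zero by the first $\tau$ mistakes. It is doubled by each regular mistake that threatens $R$. If there are $m$ of these, then $2^m\le(nK+1)^\ell$, so $m\le B$. ∎

**Proof of Theorem 3.** Here $J=[K]$, so every mistake is regular.

*A shattered set.* For a set $A\subseteq[M]$ of mistakes, a *choice on $A$* is a pattern $\{(x_a,z_a):a\in A\}$ with $z_a\in Y_a$. We construct sets $A_t\subseteq\{t+1,\dots,M\}$, for $t=M,\dots,0$, such that

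$$S_t\cup Z\text{ is admissible for every choice }Z\text{ on }A_t. \tag{2}$$

Let $A_M=\emptyset$, which satisfies (2). Given $A_t$, there are two cases.

- If $\hat S_t\cup Z$ is admissible for every choice $Z$ on $A_t$, put $A_{t-1}=A_t\cup\{t\}$. Choices with $z_t=y_t$ are covered by (2) for $t$, and choices with $z_t=\hat y_t$ by the case assumption.
- Otherwise, put $A_{t-1}=A_t$ and call $t$ *skipped*. Then (2) persists because $S_{t-1}\subseteq S_t$.

Let $A=A_0$. By (2) with $t=0$, the points $x_a$ with $a\in A$ are shattered. Hence $|A|\le d$.

*Counting skipped mistakes.* Let $R$ be a uniformly random choice on a uniformly random subset of $A$ of size $\min\{\ell,|A|\}$. For each $t$ we have $A_t=\{a\in A:a>t\}$. Thus $S_t\oplus R$ is contained in $S_t\cup Z$ for some choice $Z$ on $A_t$. By (2), $R$ survives until $M$. By Observation 2(b), every outcome of $R$ is threatened by at most $B$ mistakes.

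Now let $t$ be skipped. Then $\hat S_t\cup Z$ contains a forbidden pattern $F$ for some choice $Z$ on $A_t$. Since $S_{t-1}\cup Z$ is admissible, $F$ contains $(x_t,\hat y_t)$. Hence $Z'=F\cap Z$ has size $j\le k-1$. Whenever $Z'\subseteq R$, we have $F\subseteq\hat S_t\oplus R$, so $t$ threatens $R$.

If $|A|\le\ell$, then $Z'\subseteq R$ with probability $2^{-j}\ge2^{-(k-1)}$. If $\ell<|A|\le d$, the probability is

$$
2^{-j}\prod_{i=0}^{j-1}\frac{\ell-i}{|A|-i}\ \ge\ 2^{-(k-1)}\prod_{i=0}^{k-2}\frac{\ell-i}{d-i}\ =\ 2^{-(k-1)}\frac{\binom{\ell}{k-1}}{\binom{d}{k-1}}.
$$

In both cases it is at least $p$, where $1/p=2^{k-1}\max\{1,\binom d{k-1}/\binom\ell{k-1}\}$. Taking the expected number of threats gives $p(M-|A|)\le B$. Therefore $M\le d+B/p$, as claimed.

*Runtime.* A round needs at most $K(nK+1)^\ell$ admissibility tests. Each test inspects at most $(n+1)^k$ subpatterns, and $k\le\ell+1$. All weights are integers with $O(B)$ bits. ∎

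## Appendix B. Convex clusters

**Proof of Lemma 8.** Replace $\Gamma$ by its 2-core, so that all degrees are at least two. For $z\in V$, let $E(z)$ be the set of edges $uv$ of $\Gamma$ with $z\in P(u,v)$. Any two edges in $E(z)$ share an endpoint. Since $\Gamma$ has no triangle, they all share an endpoint, which is unique when $|E(z)|\ge2$.

For a node $u$ of $\Gamma$, let $Z_u$ consist of those $z$ for which $|E(z)|\ge2$ and the common endpoint is $u$. These sets are disjoint, and $u\in Z_u$. If $z\in Z_u$, then $P(u,z)$ is a subpath of the paths of two edges at $u$. Hence $P(u,z)\subseteq Z_u$, and $Z_u$ is connected.

For an edge $uv$ of $\Gamma$, the path $P(u,v)$ therefore meets $Z_u$ in an initial segment and $Z_v$ in a final segment. Its remaining nodes lie on the path of no other edge, and in no set $Z_{u'}$. Contracting each $Z_u$ to a node and each remaining middle segment to an edge yields $\Gamma$ as a minor. ∎

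We now analyze the run in Theorem 7. Each label $j$ is the true label of at most one mistake that is not regular. Let $r_j$ be the point of that mistake, if it exists. If $a$ is regular and $j\in Y_a$, then $(r_j,j)\in S_{a-1}$. For such $a$ and $j$, define

$$R(a,j)=\{(r_j,j),(x_a,j)\}.$$

Two regular mistakes $t<a$ are *in conflict* if $t$ threatens $R(a,j)$ for some $j\in Y_a$.

**Lemma 11.** *Each regular mistake is in conflict with at most $2B$ earlier ones. If regular mistakes $t<a$ are not in conflict, then*

$$S_{t-1}\cup\{(x_t,i)\}\cup R(a,j)$$

*is admissible for all $i\in Y_t$ and $j\in Y_a$.*

**Proof.** For $t<a$, the pattern $S_t\oplus R(a,j)=S_t\cup R(a,j)$ is contained in $S_a$ or in $\hat S_a$. Both are admissible, the latter by Observation 2(a). Thus $R(a,j)$ survives until $a-1$, and Observation 2(b) gives the first claim.

The same containment proves the second claim for $i=y_t$. For $i=\hat y_t$, note that $r_j\ne x_t$ because $t$ is regular. The pattern in question therefore equals $\hat S_t\oplus R(a,j)$, which is admissible because $t$ does not threaten $R(a,j)$. ∎

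**Lemma 12.** *For any two labels $i\ne j$, fewer than $10(h+2)B$ regular mistakes have $Y_t=\{i,j\}$.*

**Proof.** Let $q=h+2\ge3$, and suppose that there are at least $10qB$ such mistakes. They occur at distinct points, so $q\le n$ and $\lfloor\log q\rfloor+1\le B$.

Call the first $7qB$ of them *early*. At least $q(2B+1)$ remain. Among these, repeatedly select the last one and discard the mistakes in conflict with it. By Lemma 11, this gives a set $Q$ of $q$ mistakes with no two in conflict.

*A bipartite graph.* For distinct $a,a'\in Q$ and $\{z,z'\}=\{i,j\}$, consider the pattern

$$R=\{(x_a,z),(x_{a'},z')\}. \tag{3}$$

By Lemma 11, $S_t\cup R$ is admissible for every $t<\min Q$. By Observation 2(b), at most $B$ early mistakes threaten $R$.

Let $\Gamma$ be the bipartite graph that joins $x_t$ to $x_a$, for early $t$ and $a\in Q$, when $t$ threatens none of the $2(q-1)$ patterns (3) involving $x_a$. Each $x_a$ is adjacent to all but at most $2qB$ early nodes.

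We check the hypothesis of Lemma 8. Let $x_sx_{a'}$ and $x_tx_a$ be edges with $s<t$ and $a\ne a'$, and suppose that their paths meet. Put $z'=y_s$, let $z$ be the other label in $\{i,j\}$, and let $R$ be as in (3). Then

$$F=\{(x_s,z'),(x_{a'},z'),(x_t,z),(x_a,z)\}$$

is forbidden. If $z=y_t$, then $F\subseteq S_t\cup R$, which is admissible, a contradiction. So $z=\hat y_t$, and $t$ threatens $R$. This contradicts the presence of the edge $x_tx_a$. Hence the 2-core of $\Gamma$ is a minor of $G$.

*A clique minor.* For each $a\in Q$ in turn, we select at most $B$ unused early neighbors of $x_a$, such that every other $x_{a'}$ with $a'\in Q$ is adjacent to one of them.

At any time at most $qB$ early nodes are used, so $x_a$ has at least $7qB-2qB-qB=4qB$ unused early neighbors. Each $x_{a'}$ is adjacent to at least half of these. By averaging, one of them is adjacent to at least half of the nodes $x_{a'}$ that remain to be covered. Thus $\lfloor\log q\rfloor+1\le B$ selections suffice.

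The nodes $x_a$ with their selected neighbors form $q$ disjoint stars that are pairwise adjacent. So $\Gamma$ has a complete minor of order $q$. Since $q\ge3$, so does its 2-core, and hence so does $G$. This contradicts $h(G)=h$. ∎

**Proof of Theorem 7.** The runtime follows as in Theorem 3, with $k=4$ and $\ell=2$. At most $K$ mistakes are not regular. Let $M'$ be the number of regular ones. For $K=2$, Lemma 12 directly gives the claimed bound.

For general $K$, repeatedly select the last remaining regular mistake. Discard the mistakes in conflict with it and those with the same label pair. By Lemmas 11 and 12, each step removes at most $2B+10(h+2)B$ mistakes. The selected set $A$ has no conflicts, has distinct label pairs, and satisfies

$$|A|\ge\frac{M'}{(10h+22)B}.$$

Let $\Lambda$ be the simple graph whose edges are the pairs $Y_t$ with $t\in A$. It has at most $K$ nodes. Let $\Gamma$ be the bipartite graph with edges $r_ix_t$ for $t\in A$ and $i\in Y_t$. Then $\Gamma$ is a copy of $\Lambda$ with every edge subdivided once.

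Consider edges $r_ix_t$ and $r_jx_a$ of $\Gamma$ with $i\ne j$ and $t<a$. Since $(r_i,i)\in S_{t-1}$, Lemma 11 shows that

$$\{(r_i,i),(x_t,i),(r_j,j),(x_a,j)\}$$

is admissible. So the two paths are disjoint. By Lemma 8, the 2-core of $\Gamma$ is a minor of $G$, and therefore so is the 2-core of $\Lambda$.

The 2-core of $\Lambda$ thus has at most $\mu$ edges per node. Each node deleted in forming it removes at most one edge, and $\mu\ge1$. Hence $|A|=|E(\Lambda)|\le\mu K$, which gives $M'\le(10h+22)\mu KB$. ∎

**Proof of Corollary 10.** Draw the segments between all pairs of points, add a node at every crossing, and weight the resulting edges by Euclidean length. This graph is planar. The unique shortest path between two original points is their segment. Segments spanned by different classes are disjoint, so the labeling avoids (1). Now apply Theorem 7 with $X$ the set of original points. The algorithm only needs to test whether two segments intersect. ∎

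## Appendix C. Lower bounds

**Proof of Proposition 4.** Split $X$ into $d$ chains, each with at least $m=\lfloor n/d\rfloor$ points. Forbid every pair of labels that decreases along a chain. A set is shattered exactly when it has at most one point in each chain, so the local dimension is $d$.

Each chain independently admits at least $m+1$ thresholds. Binary search forces $\lfloor\log(m+1)\rfloor$ mistakes on each. ∎

**Proof of Proposition 5.** A uniquely satisfiable 3-CNF formula defines a class of VC dimension zero. When its variables are presented in a fixed order, the learner makes at most $m=(\log n)^{O(1)}$ mistakes.

For each set of at most $m$ rounds, simulate the learner, contradicting its prediction exactly in those rounds. Abort a simulation if it exceeds the learner's time bound. One of these $n^{O(m)}$ simulations produces the satisfying assignment, which we can check.

Satisfiability reduces in randomized polynomial time to the case with at most one solution (Valiant and Vazirani, 1986). The usual conversion to 3-CNF preserves the number of solutions, and the claim follows. ∎

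**Proof of Proposition 9.** (a) Split the edges of the path into $K-1$ consecutive blocks, each with at least $m=\lfloor(n-1)/(K-1)\rfloor$ edges. Cutting one edge in each block gives $K$ convex clusters, which we label in order. Binary search forces $\lfloor\log m\rfloor$ mistakes in each block.

(b) Replace each edge $ij$ of $\Lambda$ by a new clique $C_{ij}$ of $h-2$ nodes, all adjacent to both $i$ and $j$. Give all edges unit weight. The resulting graph $G$ is a subgraph of a clique-sum of $\Lambda$ with complete graphs of order $h$. A complete minor of a clique-sum is a minor of one of the summands, so $h(G)\le h$.

Give each original node $i$ the label $i$, and give each node of $C_{ij}$ either label $i$ or label $j$. Two nonadjacent nodes with label $i$ lie in cliques $C_{ij}$ and $C_{ij'}$ with $j\ne j'$. Their only common neighbor is the node $i$, so their unique shortest path has label $i$ throughout. Every such labeling is therefore convex, and the adversary can force a mistake on each of the $(h-2)|E(\Lambda)|$ new nodes. ∎
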